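\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}

\title{Narrow BLIS-Nets Cannot Reproduce Scattering:\\ Lower Bounds on Bounded-Degree Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The BLIS module replaces the modulus in the geometric scattering transform by a ReLU and a reflected ReLU. This makes it injective, and hence more expressive than scattering. We show that the comparison does not extend to BLIS-Net, which aggregates the module's channels and maps them linearly to $d$ numbers before classifying. Fix a bank of polynomial diffusion wavelets and a degree bound. On every large connected unweighted graph with $n$ vertices obeying that bound, there is a scattering coefficient of bounded order that no BLIS-Net with $d\le cn$ approximates uniformly on bounded signals, whatever its depth, weights and classifier. On tori and graphs of large girth the coefficient has order two, which is the lowest possible. If $d$ is unrestricted, reading the coefficient from the averaged channels requires a Lipschitz constant that grows as a power of $n$. On large tori it is impossible: two signals have the same aggregated BLIS coefficients at every depth, while their second-order scattering coefficients differ by a constant.
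\end{abstract}

\section{Introduction}

In signal classification, one graph is fixed and the objects to be labeled are functions on its vertices. A standard source of features for this task is the geometric scattering transform \citep{gama,gao,zou}, the graph version of a construction of \citet{mallat}. It alternates wavelet filters with the modulus and then averages over the vertices. Because the modulus discards signs, different signals can receive the same features. \citet{xu} remove this defect with the BLIS module, which stores the positive and negative parts of each filter response in separate channels. They prove that the module is bi-Lipschitz and conclude that it is more expressive than scattering.

The classifier in their network, BLIS-Net, does not see the output of the module. Each channel is first summed over the vertices, and a linear embedding layer reduces these sums to $d$ numbers. It is natural to ask whether the expressivity theorem can be improved so that it covers the whole network. One would not expect a compressed representation to be injective. One might expect it to retain any given scattering coefficient, since the modulus is the sum of the two BLIS activations.

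We show that it does not. BLIS never adds its two channels before applying the next wavelet and activation. We use this to hide one list of numbers in the positive channels and another in the negative channels, so that a single scattering coefficient measures the $\ell^1$ distance between the lists. The network then has to transmit almost an entire list in order to evaluate that distance.

The first three results below concern the polynomial wavelets $\mathcal W^{(2)}_J$, which is the family for which \citet{xu} prove non-injectivity of scattering. They hold on large connected unweighted graphs of bounded degree and are worst-case statements over signals with values in $[-1,1]$.
\begin{enumerate}
\item On every such graph, some scattering coefficient of bounded order requires embedding dimension $d=\Omega(n)$, even for approximation and at any depth (Theorem~\ref{thm:all}). On tori and graphs of large girth, a second-order coefficient does (Theorem~\ref{thm:two}).
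\item With $d$ unrestricted, the averaged BLIS coefficients of all depths determine that scattering coefficient at best with polynomially growing instability. The same argument shows that the bi-Lipschitz bound of \citet{xu} cannot be made independent of both depth and graph size (Theorem~\ref{thm:wide}).
\item On tori, no depth and no width suffices for any symmetric aggregation (Theorem~\ref{thm:exact}).
\item An explicit example on $K_{4,4}$ and on $8$-periodic images shows that aggregated BLIS and aggregated scattering are incomparable. It covers both wavelet families (Section~\ref{sec:example}).
\end{enumerate}

\section{Background}

\subsection{Notation and Preliminaries}

Let $G$ be a connected unweighted graph with vertex set $V$, $|V|=n\ge2$, adjacency matrix $A$ and degree matrix $D$. We write $N_r(v)=\{w:\dist(v,w)\le r\}$ and let $\delta_v$ be the indicator of $v$. Put $\vol=\sum_v\deg(v)$ and $\pi(v)=\deg(v)/\vol$. The inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$ of signals are those of $L^2(\pi)$. The torus $\Z_\ell^k$ is the product of $k$ cycles of length $\ell$.

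\subsection{Diffusion Matrices and Graph Wavelets}

Let
\[
K=\tfrac12(I+D^{-1}A),\qquad L=I-K.
\]
The matrix $K$ is self-adjoint on $L^2(\pi)$, has spectrum in $[0,1]$, and preserves $\pi$-averages. The kernel of $L$ consists of the constants. We have $K^t(v,w)>0$ exactly when $\dist(v,w)\le t$. Consequently, for a polynomial $q$ of degree $t$ with leading coefficient $q_t$,
\begin{equation}\label{eq:front}
q(K)(v,w)=0\ \text{ if }\dist(v,w)>t,\qquad q(K)(v,w)=q_tK^t(v,w)\ \text{ if }\dist(v,w)=t.
\end{equation}

Fix integer scales $0=s_0<s_1=1<\dots<s_{J+1}$ and write $s=s_{J+1}$. The polynomial bank $\mathcal W^{(2)}_J$ consists of
\[
F_j=\Psi_j=K^{s_j}-K^{s_{j+1}}\quad(0\le j\le J),\qquad F_{J+1}=\Phi=K^s .
\]
Thus $\Psi_0=L$ and $\sum_jF_j=I$. Since the $F_j$ are commuting and positive semidefinite, $\sum_j\|F_jx\|^2\le\|x\|^2$. We will use the factorization
\begin{equation}\label{eq:Q}
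\Psi_j=Q_jL,\qquad Q_j=\sum_{t=s_j}^{s_{j+1}-1}K^t .
\end{equation}
The entry $Q_j(v,w)$ is positive if $\dist(v,w)\le s_{j+1}-1$ and zero otherwise. The tight bank $\mathcal W^{(1)}_J$ consists of the square roots of the $F_j$. It appears only in Section~\ref{sec:example} and the conclusion.

\subsection{Scattering and the BLIS Module}

For a path $p=(j_1,\dots,j_q)$ of order $q$, with $0\le j_i\le J$, define
\[
U[p]x=\big|\Psi_{j_q}\cdots|\Psi_{j_2}|\Psi_{j_1}x||\cdots\big|,\qquad S[p]x=\sum_v\pi(v)\,U[p]x(v).
\]
The coefficient of order zero is the $\pi$-average of $x$. The value $U[p]x(v)$ depends only on the restriction of $x$ to $N_{r(p)}(v)$, where $r(p)=\sum_is_{j_i+1}$. We write $0^r$ for the path consisting of $r$ zeros.

Let $\sigma_1(t)=\max(t,0)$ and $\sigma_2(t)=\max(-t,0)$, applied entrywise. This pair is the concatenated ReLU of \citet{shang}. A \emph{word} $\omega=(j_1,k_1,\dots,j_m,k_m)$ of length $m$ is a sequence of letters $(j,k)$ with $0\le j\le J+1$ and $k\in\{1,2\}$. Its BLIS channel and aggregated coefficient are
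\[
B[\omega]x=\sigma_{k_m}\big(F_{j_m}\cdots\sigma_{k_1}(F_{j_1}x)\cdots\big),\qquad B'[\omega]x=\sum_v\pi(v)\,B[\omega]x(v).
\]
We collect the words of length $m$ into $\mathbf B_m(x)$ and $\mathbf B'_m(x)$, with the $\ell^2$ norm over words. A BLIS-Net of depth $m$ and embedding dimension (or \emph{width}) $d$ computes
\begin{equation}\label{eq:net}
\Gamma\Big(e_0+\sum_{|\omega|=m}(B'[\omega]x)\,e_\omega\Big),\qquad e_0,e_\omega\in\R^d .
\end{equation}
We allow the classifier $\Gamma$ to be any function.

The experiments of \citet{xu} use $P=DKD^{-1}$ and unweighted sums. Positive diagonal matrices commute with the activations, so their coefficients of $Dx$ equal $\vol$ times our coefficients of $x$. The two conventions are therefore equivalent.

\section{Lower Bounds for BLIS-Net}

\subsection{Split Embeddings}

Our main bound uses only one feature of \eqref{eq:net}. Let
\[
X_k(x)=\big(\sigma_k(F_jx)\big)_{j=0}^{J+1},\qquad k=1,2,
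\]
be the two halves of the first layer. A \emph{split embedding} of dimension $d$ is a map
\[
\cE(x)=\cE_1(X_1(x))+\cE_2(X_2(x)),
\]
where $\cE_1,\cE_2$ are continuous maps into $\R^d$. Grouping words by $k_1$ shows that the argument of $\Gamma$ in \eqref{eq:net} is a split embedding, for every depth and all weights. The class also allows higher moments, max pooling, learned filters after the first layer, and arbitrary continuous networks run on each half separately.

Split embeddings can do the following.

\begin{proposition}\label{prop:upper}
At every depth $m\ge1$, each scattering coefficient of order zero or one is computed by a BLIS-Net with $d=1$. The identity map $x\mapsto x$ is a split embedding of dimension $n$.
\end{proposition}

\begin{proof}
We have $S[j]x=B'[j,1]x+B'[j,2]x$, and the average of $x$ is $B'[J+1,1]x-B'[J+1,2]x$. Appending the letter $(J+1,1)$ does not change an aggregated coefficient, because $\Phi$ preserves nonnegativity and averages. The second claim is the inversion formula $x=\sum_j\sigma_1(F_jx)-\sum_j\sigma_2(F_jx)$ noted by \citet{xu}.
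\end{proof}

\subsection{The Width Lower Bound}

A scattering network of sufficient order can output $S[p]x$ through an embedding of dimension one. For a split embedding, the same number can cost a fixed fraction of the dimension of the whole signal.

\begin{theorem}\label{thm:all}
Fix the scales of $\mathcal W_J^{(2)}$ and an integer $\Delta\ge2$. There are constants $c>0$, $n_0$ and $R=\Delta^{O(s)}$ with the following property. For every connected unweighted graph with $n\ge n_0$ vertices and maximum degree at most $\Delta$, there are a path $p$ of order at most $R$ and a threshold $\theta$ such that every split embedding $\cE$ of dimension $d\le cn$ admits signals $x,y\in[-1,1]^V$ with
\[
\cE(x)=\cE(y),\qquad S[p]x=\theta,\qquad S[p]y\ge\theta+c .
\]
\end{theorem}

\begin{theorem}\label{thm:two}
Suppose in addition that $G$ is a torus or has girth at least $8s+2$ (trees included). Then Theorem~\ref{thm:all} holds with $p=(J,J)$.
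\end{theorem}

Both theorems are proved in Appendix~\ref{app:main}. The path and threshold do not depend on the network. So the two classes $\{S[p]\le\theta\}$ and $\{S[p]\ge\theta+c\}$ in $[-1,1]^V$ form one classification problem, with constant margin, on which every BLIS-Net of width at most $cn$ makes an error. Every such network also has uniform error at least $c/2$ in approximating $S[p]$. By Proposition~\ref{prop:upper}, the order two cannot be lowered, and linear growth in $n$ is optimal among split embeddings. The coefficient $S[J,J]$ is one of those used by the scattering baseline of \citet{xu}.

The closest results we know concern sum pooling on sets. \citet{wagstaff} show that Deep Sets needs latent dimension $M$ for universal approximation on sets of $M$ reals, and \citet{syed} give lower bounds for vector-valued sets and Janossy pooling. \citet{amir} show that sums of piecewise linear features are not injective on multisets. These are obstructions to universality or injectivity, whereas our target is a single coefficient built from the network's own filters. Like the first two works, we use the Borsuk--Ulam theorem, whose application to continuous encoders goes back at least to \citet{devore}. Viewing the two halves as parties that exchange real numbers is in the spirit of \citet{abelson}. The new step is to construct, inside an arbitrary bounded-degree graph, linearly many places where scattering compares the two halves.

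\begin{remark}
The degree bound cannot be dropped. On a complete graph each $\Psi_j$ equals $c_jL$ with $0\le c_j\le1$. Hence $S[p]x$ is a symmetric function of $Lx\in[-1,1]^V$ that is $1$-Lipschitz in the maximum norm. Take the hat functions $\psi$ of a grid of mesh $\varepsilon$ on $[-1,1]$, and let $\cE(x)$ list the averages of $\psi(Lx)$. This embedding is split, since $\psi(t)=\psi(\sigma_1(t))+\psi(-\sigma_2(t))-\psi(0)$. If $\cE(x)=\cE(y)$, the empirical distributions of $Lx$ and $Ly$ can be moved by at most $\varepsilon$ onto the same distribution on the grid. Their sorted entries then differ by at most $2\varepsilon$. So dimension $O(1/\varepsilon)$ determines every $S[p]$ to within $2\varepsilon$.
\end{remark}

\subsection{Networks of Unrestricted Width}

One could try to avoid Theorem~\ref{thm:all} by passing all $(2J+4)^m$ aggregated coefficients to the classifier and taking $m$ large. The next theorem, proved in Appendix~\ref{app:wide}, shows that this cannot work stably.

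\begin{theorem}\label{thm:wide}
Let $G$, $p$ and $c$ be as in Theorem~\ref{thm:all} or Theorem~\ref{thm:two}. There are $\kappa>0$, depending only on the scales, and $C$, depending only on the scales and $\Delta$, such that the following holds for all sufficiently large $n$. There are $x,y\in[-1,1]^V$ with $S[p]y-S[p]x\ge c$ and
\[
\sup_{m\ge1}\|\mathbf B'_m(x)-\mathbf B'_m(y)\|\le Cn^{-\kappa},\qquad
\limsup_{m\to\infty}\|\mathbf B_m(x)-\mathbf B_m(y)\|\le Cn^{-\kappa}.
\]
\end{theorem}

Thus any map that recovers $S[p]$ from $\mathbf B'_m$ to within $c/4$ on $[-1,1]^V$ has Lipschitz constant at least $cn^\kappa/(2C)$, at every depth.

The second estimate concerns the module before aggregation. The lower Lipschitz bound in Theorem~3.2 of \citet{xu} is independent of $n$ but decays exponentially in $m$; for sharp-order bounds on a single ReLU layer, see \citet{freeman}. Since $S[p]$ is $1$-Lipschitz, the signals above satisfy $\|x-y\|\ge c$. Therefore a lower Lipschitz constant for $\mathbf B_m$ that is valid at all depths is $O(n^{-\kappa})$ on each of these graphs.

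On tori the instability becomes an exact loss of information. The proof is in Appendix~\ref{app:exact}.

\begin{theorem}\label{thm:exact}
Fix the scales of $\mathcal W_J^{(2)}$ and $k\ge1$. There is $c>0$ such that on $\Z_\ell^k$, for all sufficiently large $\ell$, there are $x,y\in[-1,1]^V$ with $S[J,J]y-S[J,J]x\ge c$ for which $B[\omega]y$ is a rearrangement of $B[\omega]x$ for every word $\omega$ of every length.
\end{theorem}

No symmetric function of the entries of a channel distinguishes these two signals. Hence neither does any classifier built on such aggregates.

\section{An Explicit Example}\label{sec:example}

At order three the phenomenon can be checked by hand, for nonnegative signals and for both wavelet families.

\begin{proposition}
Let $G$ be $K_{4,4}$, or $\Z_\ell^2$ with $8\mid\ell$. Use either $\mathcal W^{(1)}_J$ or $\mathcal W^{(2)}_J$, with any scales.
\begin{enumerate}
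\item There are $x,y\in[0,4]^V$ with $S[0,0,0]x\ne S[0,0,0]y$ such that $B[\omega]y$ is a rearrangement of $B[\omega]x$ for every word $\omega$.
\item There are two signals that agree in every coefficient $S[p]$, including order zero, and differ in $\mathbf B'_2$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write a signal on $K_{4,4}$ with its two sides separated by a bar. The matrix $K$ has eigenvalue $1$ on constants, $0$ on $(1,1,1,1\,|\,{-1},{-1},{-1},{-1})$, and $1/2$ on signals that sum to zero on each side. On these spaces $\Psi_0$ acts by $0$, $1$ and $\tau$, where $\tau=1/2$ for $\mathcal W_J^{(2)}$ and $\tau=1/\sqrt2$ for $\mathcal W_J^{(1)}$. Let $x=2+g$ and $y=2+g'$, where
\[
g=(2,0,-2,0\,|\,1,1,-1,-1),\qquad g'=(2,0,-1,-1\,|\,1,1,-2,0).
\]
Both $g$ and $g'$ have eigenvalue $1/2$. We have $\sigma_1(g)=\sigma_1(g')$, and the automorphism exchanging the sides takes $\sigma_2(g)$ to $\sigma_2(g')$.

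An initial run of letters $(J+1,1)$ produces the nonnegative signals $2+\lambda g$ and $2+\lambda g'$ for some $\lambda\in[0,1]$. These are rearrangements of each other. If the next letter is $(J+1,2)$, both channels vanish. If it is $(j,k)$ with $j\le J$, they become the same multiple of $\sigma_k(g)$ and $\sigma_k(g')$. They are then related by an automorphism, and so are all their descendants. On the other hand,
\[
\begin{array}{lll}
U[0]x=\tau(2,0,2,0\,|\,1,1,1,1), & U[0,0]x=\tau^2(1,1,1,1\,|\,0,0,0,0), & S[0,0,0]x=\tau^2/2,\\[2pt]
U[0]y=\tau(2,0,1,1\,|\,1,1,2,0), & U[0,0]y=\tau^2(1,1,0,0\,|\,0,0,1,1), & S[0,0,0]y=\tau^3/2.
\end{array}
\]

For the second claim, let $f=(3,-1,-1,-1\,|\,3,-1,-1,-1)$. It has mean zero, so $f$ and $-f$ have the same scattering coefficients. However, $B'[0,1,0,1]f=9\tau^2/16$ and $B'[0,1,0,1](-f)=3\tau^2/16$.

Finally, $K_{4,4}$ is the Cayley graph of $\Z_8$ with generators $\pm1,\pm3$. The map $(i,j)\mapsto i+3j \bmod 8$ is a covering $\Z_\ell^2\to K_{4,4}$ with fibers of equal size. Pulling back along it commutes with all functions of $K$ and with the activations, so both examples lift.
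\end{proof}

\section{Conclusion and Future Work}

The expressivity advantage of the BLIS module over scattering does not pass to BLIS-Net. With polynomial wavelets on a large bounded-degree graph, keeping a single scattering coefficient can require linear width, and on a torus it cannot be done with symmetric aggregation at all. The obstruction is that the two halves meet only after aggregation. Adding the modulus as a third activation removes it, since the scattering paths then occur among the channels. Another option is to aggregate products of different channels, as \citet{mzr} do for rectified wavelet coefficients.

Our constants are very small, and our bounds are worst-case. They say nothing about the accuracies that \citet{xu} report on particular data sets. We do not know whether order two suffices on every large bounded-degree graph, or whether Theorem~\ref{thm:all} holds for the tight bank $\mathcal W^{(1)}_J$, whose filters are not local.

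\appendix

\section{Proof of Theorems \ref{thm:all} and \ref{thm:two}}\label{app:main}

\subsection{Switches and Separators}

Write $T[p]x=\vol\cdot S[p]x=\sum_w\deg(w)U[p]x(w)$. All paths in this appendix satisfy $r(p)\ge s$.

A \emph{switch} for $p$, with center $o$, radius $\rho$ and strength $\gamma>0$, is a triple $(z,h,h')$ of signals supported in $N_\rho(o)$ such that, for all $a,b\in[-1,1]$, the signal $z_{a,b}=z+ah+bh'$ satisfies:
\begin{enumerate}
\item[(S1)] $z_{a,b}\in[-1,1]^V$;
\item[(S2)] $X_1(z_{a,b})$ does not depend on $b$, and $X_2(z_{a,b})$ does not depend on $a$;
\item[(S3)] $T[p]z_{a,b}=T[p]z+\alpha a+\beta b+\gamma|a-b|$, for some constants $\alpha,\beta$.
\end{enumerate}
These conditions involve only the subgraph induced on $N_{\rho+r(p)+1}(o)$.

Call switches of radius $\rho$ \emph{independent} if their centers are at pairwise distance greater than $2\rho+2r(p)$. Signals placed on independent switches keep disjoint supports throughout the computation of $X_1$, $X_2$ and $U[p]$. Hence $X_1$, $X_2$ and $T[p]$ are additive over them.

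\begin{lemma}\label{lem:BU}
Suppose $G$ has $M$ independent switches for $p$, each of strength at least $\gamma$. Then there is $\theta$ such that every split embedding $\cE$ of dimension $d<M-2$ admits $x,y\in[-1,1]^V$ with $\cE(x)=\cE(y)$, $S[p]x=\theta$ and $S[p]y\ge\theta+2\gamma(M-d-2)/\vol$.
\end{lemma}

The proof is in Appendix~\ref{app:BU}. We build switches from locally harmonic functions. For $r\ge2s$, an \emph{$r$-site} is a triple of vertices $(u,v,u')$ with $\dist(u,v)=\dist(v,u')=r$ and $\dist(u,u')=2r$. Put
\[
\Omega=N_{2s-1}(u)\cup N_{r-1}(v)\cup N_{2s-1}(u').
\]
A \emph{separator} for the site is a signal $\varphi$ with
\[
L\varphi=0\text{ on }\Omega\setminus\{u\},\qquad L\varphi(u)\ge0,\qquad \Phi\varphi>0\text{ on }N_s(u),\qquad \Phi\varphi<0\text{ on }N_s(u').
\]

\begin{lemma}\label{lem:switch}
If an $r$-site $(u,v,u')$ has a separator, then there is a switch for $0^r$ supported in $N_{r+2s}(v)$. If $r=2s$, there is also such a switch for $(J,J)$.
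\end{lemma}

\begin{lemma}\label{lem:sep}
Let $G$ have maximum degree at most $\Delta$, and let $R\ge6s$ be an even integer with $R>4\Delta^{6s}\log(\Delta(2R+1))$. If $N_{2R}(u)\ne V$, then for some $r$ with $2s\le r\le R-s$ there is an $r$-site $(u,v,u')$ that has a separator.
\end{lemma}

These lemmas are proved in Appendices~\ref{app:switch} and \ref{app:sep}.

\subsection{Proof of the Theorems}

We use the bound $|N_\rho(o)|\le\Delta^{\rho+1}$ throughout.

\begin{proof}[Proof of Theorem \ref{thm:all}]
Fix $R=\Delta^{O(s)}$ as in Lemma~\ref{lem:sep} and let $n>\Delta^{2R+1}$. Then $N_{2R}(o)\ne V$ for every vertex $o$. By Lemmas~\ref{lem:sep} and \ref{lem:switch}, every $o$ is the center of a switch of radius $2R$ for some path $0^r$ with $r\le R$.

Up to isomorphism, only finitely many rooted graphs occur as $N_{3R+1}(o)$ in the graphs under consideration. Fix one such value of $r$ and one switch for each isomorphism type, and use that switch wherever the type occurs. All strengths are then at least a constant $\gamma>0$ depending only on the scales and $\Delta$.

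A maximal set of centers at pairwise distance greater than $6R$ has at least $n/\Delta^{6R+1}$ elements. At least a fraction $1/R$ of them share the same $r$. This gives $M\ge c_1n$ independent switches for one path $p=0^r$, where $c_1=1/(R\Delta^{6R+1})$.

If $n\ge8/c_1$ and $d\le c_1n/4$, then $M-d-2\ge c_1n/2$. Since $\vol\le\Delta n$, Lemma~\ref{lem:BU} gives the theorem with $c=\min(c_1/4,\gamma c_1/\Delta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
We show that for large $n$ every vertex $o$ is the center of a switch of radius $8s$ for $(J,J)$. The rest of the previous proof then applies, with centers at pairwise distance greater than $20s$.

On a torus, $\ell\ge8s+2$ once $n$ is large. Take $v=o$ as the origin, and let $u,u'$ be the points $\pm2s$ on the first coordinate axis. On $N_{4s}(v)$, let $\varphi(w)\in[-4s,4s]$ be the first coordinate of $w$.

If the girth is at least $8s+2$, choose a geodesic $v_{-4s},\dots,v_{4s}$ starting at $o$, which exists for large $n$. Put $v=v_0$, $u=v_{2s}$ and $u'=v_{-2s}$. The ball $N_{4s}(v)$ induces a tree. For $w$ in this tree, let $\varphi(w)=i$, where $v_i$ is the vertex of the geodesic nearest to $w$.

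In both cases extend $\varphi$ by zero. Then $L\varphi=0$ on $N_{4s-1}(v)\supseteq\Omega$, and so $\Phi\varphi=\varphi$ on $N_{3s}(v)$. Moreover $\varphi\ge s$ on $N_s(u)$ and $\varphi\le-s$ on $N_s(u')$. Thus $\varphi$ is a separator for the $2s$-site $(u,v,u')$. Lemma~\ref{lem:switch} gives a switch supported in $N_{4s}(v)\subseteq N_{8s}(o)$.
\end{proof}

\section{Proof of Theorem \ref{thm:wide}}\label{app:wide}

We show that, uniformly in the graph and the depth, all but $\varepsilon$ of the energy lies in $\varepsilon^{-O(1)}$ channels and their low-pass descendants. We then apply the width bound to those channels. For earlier energy decay estimates in graph scattering, with rates that depend on the graph, see \citet{zou}.

\begin{proof}
After the first layer every channel is nonnegative. A later letter $(J+1,2)$ therefore produces zero, and a later letter $(J+1,1)$ simply applies $\Phi$.

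A \emph{block} consists of $t\ge0$ letters $(J+1,1)$ followed by a letter $(j,k)$ with $j\le J$. A \emph{reduced word} is an arbitrary first letter followed by $q\ge0$ blocks. If these blocks have parameters $t_1,\dots,t_q$, put $H(\omega)=\prod_i(t_i+2)$. Each channel of depth $m$ is either identically zero or of the form $\Phi^{m-|\omega|}B[\omega]x$ with $\omega$ reduced, and each reduced word occurs at most once. The corresponding aggregated coefficient is $B'[\omega]x$.

For a signal $z\ge0$, let
\[
e_t=\sum_{j\le J}\sum_{k}\|\sigma_k(\Psi_j\Phi^tz)\|^2=\sum_{j\le J}\|\Psi_j\Phi^tz\|^2\le\|(I-\Phi)\Phi^tz\|^2 .
\]
For $0\le\lambda<1$ we have
\[
\sum_{t\ge0}(1-\lambda)^2\lambda^{2t}\le1-\lambda,\qquad
\sum_{t\ge0}(t+2)(1-\lambda)^2\lambda^{2t}=\frac1{(1+\lambda)^2}+\frac{1-\lambda}{1+\lambda}\le2,
\]
and both sums vanish at $\lambda=1$. The matrix $\Phi$ has nonnegative entries and diagonal at least $2^{-s}$, so $\langle z,\Phi z\rangle\ge2^{-s}\|z\|^2$. The spectral theorem now gives
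\[
\sum_te_t\le(1-2^{-s})\|z\|^2,\qquad\sum_t(t+2)e_t\le2\|z\|^2 .
\]
Choose $\eta\in(0,1)$ so small that $\varrho=2^\eta(1-2^{-s})^{1-\eta}<1$. By H\"older's inequality, $\sum_t(t+2)^\eta e_t\le\varrho\|z\|^2$. Applying this block by block, and summing over $q$, yields
\begin{equation}\label{eq:tail}
\sum_{\omega\text{ reduced}}H(\omega)^\eta\,\|B[\omega]x\|^2\le\frac{\|x\|^2}{1-\varrho}\qquad\text{for every signal }x.
\end{equation}

Next choose $\nu\ge2$ with $2(J+1)\sum_{t\ge0}(t+2)^{-\nu}\le1/2$. Then $\sum_{\omega\text{ reduced}}H(\omega)^{-\nu}\le4(J+2)$, so at most $4(J+2)Y^\nu$ reduced words have $H(\omega)\le Y$. Take $Y=(cn/(4J+8))^{1/\nu}$, which is at least $1$ for large $n$. The coefficients $B'[\omega]$ with $H(\omega)\le Y$ form a split embedding of dimension at most $cn$. Theorem~\ref{thm:all} or \ref{thm:two} provides $x,y\in[-1,1]^V$ on which they all agree, with $S[p]y-S[p]x\ge c$. By \eqref{eq:tail},
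\[
\sum_{H(\omega)>Y}\|B[\omega]x-B[\omega]y\|^2\le\frac{4Y^{-\eta}}{1-\varrho}.
\]
An average is bounded by the norm, so this proves the first estimate with $\kappa=\eta/(2\nu)$.

For each of the finitely many reduced words with $H(\omega)\le Y$, the difference $B[\omega]x-B[\omega]y$ has mean zero. Its image under $\Phi^{m-|\omega|}$ therefore tends to zero as $m\to\infty$. Since $\|\Phi\|\le1$, the same tail bound proves the second estimate.
\end{proof}

\section{Proof of Theorem \ref{thm:exact}}\label{app:exact}

\begin{proof}
Let $\iota$ be the automorphism $w\mapsto-w$, acting on signals by composition. For large $\ell$, at least $n/4$ vertices have first coordinate in $(20s,\ell/2-20s)$. Among them choose $M\ge n/(4(2k)^{20s+1})$ centers at pairwise distance greater than $20s$. At each center place a translate $(z_i,h_i,h_i')$ of one fixed switch for $(J,J)$ from the proof of Theorem~\ref{thm:two}. Its strength $\gamma$ can be taken independent of $\ell$. These switches and their images under $\iota$ are independent. Define
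\[
x=\sum_i\big[(z_i+h_i+h_i')+\iota(z_i-h_i-h_i')\big],\qquad
y=\sum_i\big[(z_i+h_i-h_i')+\iota(z_i-h_i+h_i')\big].
\]
By (S2), $X_1(y)=X_1(x)$ and $X_2(y)=\iota X_2(x)$. All later layers commute with $\iota$. Hence $B[\omega]y=B[\omega]x$ if $k_1=1$, and $B[\omega]y=\iota B[\omega]x$ if $k_1=2$.

In (S3) the linear terms cancel between each switch and its mirror image. Therefore $T[J,J]y-T[J,J]x=4\gamma M$. Dividing by $\vol=2kn$ completes the proof.
\end{proof}

\section{Proof of Lemma \ref{lem:BU}}\label{app:BU}

We use the Borsuk--Ulam theorem in the following form: every continuous odd map from the sphere $\mathbb S^q\subset\R^{q+1}$ to $\R^q$ has a zero \citep{matousek}.

\begin{proof}
For $a,b\in[-1,1]^M$ let $z(a,b)=\sum_i(z_i+a_ih_i+b_ih_i')\in[-1,1]^V$, and put $\theta=S[p]z(0,0)$. By independence, (S2) and (S3),
\[
\cE(z(a,b))=e_1(a)+e_2(b),\qquad
T[p]z(a,b)=\theta\vol+\sum_i\big(\alpha_ia_i+\beta_ib_i+\gamma_i|a_i-b_i|\big),
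\]
where $e_1,e_2$ are continuous and $\gamma_i\ge\gamma$.

Let $q=d+2<M$. For $t\in\mathbb S^q$, the polynomial $P_t(\zeta)=\sum_{j=0}^qt_j\zeta^j$ has at most $q$ zeros. So the $(q+1)$-st smallest of $|P_t(1)|,\dots,|P_t(M)|$ is a positive continuous function of $t$, and it is bounded below by some $\varepsilon>0$. Let $\xi_i(t)$ be $P_t(i)/\varepsilon$ clipped to $[-1,1]$. Then $\xi:\mathbb S^q\to[-1,1]^M$ is continuous and odd, and at least $M-q$ coordinates of $\xi(t)$ equal $\pm1$.

The map
\[
t\mapsto\Big(e_1(\xi(t))-e_1(-\xi(t)),\ \sum_i\alpha_i\xi_i(t),\ \sum_i\beta_i\xi_i(t)\Big)\in\R^{q}
\]
is continuous and odd. Let $a=\xi(t)$ at one of its zeros, and set $x=z(a,a)$ and $y=z(-a,a)$. Then $\cE(x)=\cE(y)$ and $T[p]x=\theta\vol$, while
\[
T[p]y=\theta\vol+2\sum_i\gamma_i|a_i|\ge\theta\vol+2\gamma(M-q).\qedhere
\]
\end{proof}

\section{Proof of Lemma \ref{lem:switch}}\label{app:switch}

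For a proper subset $\Lambda\subsetneq V$, let $K_\Lambda$ be the principal submatrix of $K$ on $\Lambda$. Since $G$ is connected, $\cG_\Lambda=\sum_{t\ge0}K_\Lambda^t$ converges. We extend $\cG_\Lambda f$ by zero outside $\Lambda$, so that $L\cG_\Lambda f=f$ on $\Lambda$.

\begin{proof}
First, $\Omega\ne V$. Otherwise $L\varphi$ would be nonnegative with mean zero, so $\varphi$ would be constant, contrary to the signs of $\Phi\varphi$. The separator conditions involve only values on $N_{r+2s}(v)$, so we may set $\varphi=0$ outside that ball. The balls $N_{2s-1}(u)$ and $N_{2s-1}(u')$ are disjoint, and neither contains $v$.

\medskip\noindent\emph{Step 1: separating the halves.}
Consider the nonempty open convex cone
\[
\mathcal C=\{f\in\R^\Omega:\ f>0\text{ on }N_{2s-1}(u),\ f<0\text{ on }N_{2s-1}(u')\}.
\]
Given $f\in\mathcal C$, let $z=\cG_\Omega f+\mu\varphi$, with $\mu>0$ so large that $\Phi z>0$ on $N_s(u)$ and $\Phi z<0$ on $N_s(u')$. We have $Lz=f$ on $\Omega\setminus\{u\}$ and $Lz(u)\ge f(u)$. In particular $Lz=f$ on $N_{r-1}(v)$.

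Put $r_j=s_{j+1}$ for $j\le J$ and $r_{J+1}=s$. By \eqref{eq:Q} and the choice of $\mu$,
\begin{equation}\label{eq:signs}
F_jz>0\text{ on }N_{r_j}(u),\qquad F_jz<0\text{ on }N_{r_j}(u'),\qquad0\le j\le J+1 .
\end{equation}
These strict inequalities persist for $z(a,b)=z+a\delta_u+b\delta_{u'}$ when $(a,b)$ is near the origin. Now $F_j\delta_u$ is supported in $N_{r_j}(u)$, where $\sigma_2(F_jz(a,b))$ vanishes. Hence $X_2(z(a,b))$ does not depend on $a$ near the origin. Likewise $X_1(z(a,b))$ does not depend on $b$.

\medskip\noindent\emph{Step 2: making both perturbations meet at a zero.}
Write $p=(p',j)$ and let
\[
\Theta_w(a,b)=\big(\Psi_jU[p']z(a,b)\big)(w),\qquad\text{so that}\qquad T[p]z(a,b)=\sum_w\deg(w)|\Theta_w(a,b)|.
\]
We choose $f\in\mathcal C$ so that, near the origin,
\begin{equation}\label{eq:kink}
\Theta_v(a,b)=\lambda a+\lambda'b\qquad\text{with }\lambda\ne0,\ \lambda'\ne0 .
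\end{equation}

Suppose first that $p=(J,J)$ and $r=2s$. Then $\Theta_v(0,0)$ depends only on $Lz$ on $N_{2s-1}(v)$, and equals the continuous function $\mathcal H(f)=(\Psi_J|Q_Jf|)(v)$. Let $w_0$ be the neighbor of $u$ on a geodesic to $v$. Both $\delta_v$ and $\delta_{w_0}$ lie in the closure of $\mathcal C$. Since $Q_J$ has nonnegative entries,
\[
\mathcal H(\delta_v)=\frac{\langle Q_J\delta_v,LQ_J\delta_v\rangle}{\pi(v)}>0,\qquad
\mathcal H(\delta_{w_0})=(\Psi_JQ_J)(v,w_0)=-K^{2s-1}(v,w_0)<0 .
\]
The first inequality holds because $Q_J\delta_v$ is positive at $v$ and zero at $u$, hence not constant. The second computation uses \eqref{eq:front}. So $\mathcal H$ takes both signs on the convex set $\mathcal C$, and we pick $f\in\mathcal C$ with $\mathcal H(f)=0$. By \eqref{eq:signs}, near the origin,
\[
|\Psi_Jz(a,b)|=|\Psi_Jz|+a\Psi_J\delta_u-b\Psi_J\delta_{u'} .
\]
Applying $\Psi_J$ and \eqref{eq:front} gives $\Theta_v(a,b)=aK^{2s}(v,u)-bK^{2s}(v,u')$, which is \eqref{eq:kink}.

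Now suppose that $p=0^r$. Let $g_r=\mathbf 1_\Omega-\delta_v$, and let $g_i=\cG_\Omega g_{i+1}$ for $i=r-1,\dots,1$. We have $\cG_\Omega g\ge g+K_\Omega g$ for $g\ge0$, and all neighbors of $v$ lie in $\Omega$. Hence $g_1,\dots,g_{r-1}$ are strictly positive on $\Omega$. Define $f=-g_1$ on $N_{2s-1}(u')$ and $f=g_1$ on the rest of $\Omega$. Then $f\in\mathcal C$. We claim that, for $(a,b)$ near the origin and $1\le i\le r-1$,
\[
U[0^i]z(a,b)=g_i+L^i(a\delta_u-b\delta_{u'})\qquad\text{on }N_{r-i}(v).
\]
For $i=1$, this holds because $Lz=f$ has no zeros on $N_{r-1}(v)$, with $f>0$ on the support of $L\delta_u$ and $f<0$ on the support of $L\delta_{u'}$. For the inductive step, apply $L$ and use $Lg_i=g_{i+1}>0$, so that the modulus changes nothing. One further application of $L$, together with $g_r(v)=0$ and \eqref{eq:front}, gives
\[
\Theta_v(a,b)=(-1)^r\big(aK^r(v,u)-bK^r(v,u')\big),
\]
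which is again \eqref{eq:kink}.

\medskip\noindent\emph{Step 3: summing over the vertices.}
In both cases $r(p')<r$, and $\dist(u,u')=2r$. So each entry of $U[p']z(a,b)$ depends on at most one of $a,b$. Each $\Theta_w$ is therefore the sum of a continuous piecewise affine function of $a$ and one of $b$, with finitely many pieces.

Consider the finitely many axis-parallel lines on which these pieces meet, together with the zero lines of all nonconstant affine pieces of the $\Theta_w$. The line $\{\lambda a+\lambda'b=0\}$ is not axis-parallel. Choose a point $(a_0,b_0)$ on it that lies on no other line of this collection, and is close enough to the origin for Step 1 and \eqref{eq:kink} to hold in a neighborhood of it.

Near $(a_0,b_0)$ each $\Theta_w$ is affine. It is either nonzero at $(a_0,b_0)$, in which case $|\Theta_w|$ is affine nearby, or it is a multiple of $\lambda a+\lambda'b$. All the latter terms enter $T[p]$ with nonnegative coefficients, and $w=v$ is one of them. Hence, near $(a_0,b_0)$,
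\[
T[p]z(a,b)=(\text{an affine function})+\gamma'|\lambda a+\lambda'b|,\qquad\gamma'>0 .
\]
For small $\varepsilon>0$, the triple $\big(z(a_0,b_0),\ \varepsilon\delta_u/\lambda,\ -\varepsilon\delta_{u'}/\lambda'\big)$ thus satisfies (S2) and (S3), with strength $\varepsilon\gamma'$. Both conditions are preserved when the triple is multiplied by a positive constant, so we can also arrange (S1).
\end{proof}

\section{Proof of Lemma \ref{lem:sep}}\label{app:sep}

The separator will be a voltage. We find a radius at which it is small by combining the cutset inequality of \citet{nw} with the pigeonhole principle.

\begin{proof}
For $0\le i\le2R$, let $m_i\ge1$ be the number of edges leaving $N_i(u)$, and put $\Sigma_t=\sum_{i=0}^t1/m_i$. Then $\Sigma_0\ge1/\Delta$ and $\Sigma_{2R}\le2R+1$, so
\[
\sum_{t=1}^{2R}\frac1{m_t\Sigma_t}=\sum_{t=1}^{2R}\Big(1-\frac{\Sigma_{t-1}}{\Sigma_t}\Big)\le\log\frac{\Sigma_{2R}}{\Sigma_0}\le\log(\Delta(2R+1)).
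\]
There are $R/2$ even integers in $(R,2R]$. By the choice of $R$, one of them, $t$, satisfies
\begin{equation}\label{eq:radius}
\frac1{m_t\Sigma_t}<\frac12\Delta^{-6s}.
\end{equation}

Let $\Lambda=N_t(u)$, and let $\varphi_0$ be the multiple of $\cG_\Lambda\delta_u$ with $\varphi_0(u)=1$. It is nonnegative and vanishes outside $\Lambda$. It satisfies $L\varphi_0=0$ on $\Lambda\setminus\{u\}$ and $L\varphi_0(u)>0$. In particular,
\begin{equation}\label{eq:harnack}
\varphi_0(w)\ge\varphi_0(w')/\Delta\qquad\text{whenever }w\in\Lambda\text{ and }w'\sim w .
\end{equation}

Let $\mathcal I=\sum_{w\sim u}(1-\varphi_0(w))>0$. For each $i\le t$, summing the equations for $\varphi_0$ over $N_i(u)$ shows that the drops of $\varphi_0$ along the $m_i$ edges leaving $N_i(u)$ add up to $\mathcal I$. Summation by parts and the Cauchy--Schwarz inequality on each of these disjoint edge sets give
\[
\mathcal I=\sum_{\text{edges }ww'}\big(\varphi_0(w)-\varphi_0(w')\big)^2\ge\sum_{i=0}^t\frac{\mathcal I^2}{m_i}.
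\]
Hence $\mathcal I\le1/\Sigma_t$. Since $\varphi_0$ vanishes outside $\Lambda$, some vertex $w_*$ at distance $t$ from $u$ has $\varphi_0(w_*)\le\mathcal I/m_t$. By \eqref{eq:radius}, $\varphi_0(w_*)<\frac12\Delta^{-6s}$.

Put $r=t/2-s$, so that $2s\le r\le R-s$. Let $v$ and $u'$ be the vertices at distances $r$ and $2r$ from $u$ on a geodesic from $u$ to $w_*$. Then $(u,v,u')$ is an $r$-site, and both $\Omega$ and $N_{2s}(u')$ are contained in $\Lambda$.

By \eqref{eq:harnack}, $\varphi_0\ge\Delta^{-2s}$ on $N_{2s}(u)$. Every vertex of $N_{2s}(u')$ is joined to $w_*$ by a walk in $\Lambda$ of length at most $4s$. So \eqref{eq:harnack} also gives $\varphi_0\le\Delta^{4s}\varphi_0(w_*)<\frac12\Delta^{-2s}$ on $N_{2s}(u')$.

Thus $\varphi=\varphi_0-\frac12\Delta^{-2s}$ is positive on $N_{2s}(u)$ and negative on $N_{2s}(u')$. Since $\Phi$ takes weighted averages over balls of radius $s$, and $L\varphi=L\varphi_0$, the signal $\varphi$ is a separator.
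\end{proof}

\end{document}
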